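# THE INVERSE MAXIMUM FLOW PROBLEM BETWEEN THE $l_1$ AND $l_\infty$ NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible flow is to be turned into a maximum flow by a change of the capacities having the least $l_p$ norm. We ask how many solutions are needed in order to have an exact optimum for every $p\in[1,\infty]$. For networks with $m$ arcs the worst case is shown to be $2^{\Theta(\sqrt m)}$. Acyclic networks with $n$ nodes and integer capacities at most $3n^3$ are constructed in which one solution is optimal for both $p=1$ and $p=\infty$, while more than $2^{\sqrt m-4}$ others are each the only optimum for some intermediate $p$. Deciding whether a given arc must be changed for some $p$ is NP-hard. The upper bound also holds for the breakpoints of a maximum flow whose capacities are affine in a parameter. Thus Carstensen's example of 1983 is optimal up to the constant in the exponent.

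**Keywords.** Inverse combinatorial optimization, maximum flow, $l_p$ norm, parametric minimum cut.

**Mathematics Subject Classification.** 90C27, 90C31, 90C35.

## 1. Introduction

In an inverse optimization problem a feasible solution is prescribed, and the data must be corrected as little as possible to make it optimal. The answer depends on the norm which measures the correction. For the inverse maximum flow problem, Yang *et al.* [17] reduced the case of the $l_1$ norm to a minimum cut computation.

Deaconu [5] solved the case of the $l_\infty$ norm in $O(m\log n)$ time, for a network with $n$ nodes and $m$ arcs. The optimal value is that of a bottleneck path problem, for which nearly linear algorithms exist [4, 7], so the running time leaves little room for improvement. Another part of [5] is independent of the norm. Some arcs which never need a change are set aside, and one graph search decides feasibility for all norms at once. This raises the question of how far the optimal solutions can also be described for all $l_p$ norms at once.

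For a fixed $p$ it is enough to raise the data to the power $p$ and find a minimum cut, a device also used in image analysis [11]. If a constant factor of error is accepted, logarithmically many values of $p$ represent all the others (see [9]). We are concerned with exact optima.

The closest earlier results deal with capacities which are affine functions of a parameter. Under the source-sink monotonicity condition of Gallo *et al.* [8], fewer than $n$ minimum cuts cover all values of the parameter. Without this condition, Carstensen [3] obtained $2^{\Omega(\sqrt m)}$ breakpoints in dense networks; see also Mulmuley [12]. Allman *et al.* [2] obtained exponentially many cuts with two monotone parameters. For general networks, even sparse ones, we know of no earlier subexponential upper bound.

In this paper the inverse maximum flow problem under the $l_p$ norm (denoted IMFp) is studied as $p$ varies. We construct an example which needs $2^{\Omega(\sqrt m)}$ solutions. The idea of making a minimum cut count in binary comes from [3, 12]. Here, however, each arc carries a single number, so its dependence on the parameter cannot be prescribed separately. Moreover, our capacities are polynomially bounded integers. This is impossible in the affine case, where the slopes of the value function would be distinct small integers.

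We then prove that $2^{O(\sqrt m)}$ solutions always suffice. The proof covers affine capacities too. In particular, a parametric maximum flow in a network with $O(n)$ arcs has only $2^{O(\sqrt n)}$ breakpoints, with no assumption on separators.

In Section 2 IMFp is formulated in terms of cuts.

In Section 3 the example is constructed. It is also used to show that recognizing the arcs which need no change under any $l_p$ norm is coNP-hard.

In Section 4 the construction is illustrated numerically.

In Section 5 the upper bound is proved.

In Section 6 it is extended to modifiable lower bounds, to minimum flows and to affine capacities.

## 2. The IMFp problem

Let $G=(N,A,c,s,t)$ be a network with a feasible flow $f$. As in [5], the capacity of an arc $e$ may decrease by at most a given amount $\delta(e)$, where $0\le\delta(e)\le c(e)$. For $p\in[1,\infty]$, IMFp is the problem

$$
\begin{cases}
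\min \|c-\bar c\|_p\\
f \text{ is a maximum flow in } (N,A,\bar c,s,t)\\
\bar c(e)\ge c(e)-\delta(e),\quad \forall e\in A.
\end{cases}\tag{1}
$$

A *cut* is a set $S\subset N$ with $s\in S$ and $t\notin S$. Put $r=c-f$. We call $S$ *admissible* if $r\le\delta$ on the arcs leaving $S$ and $f=0$ on the arcs entering $S$. Let $c^S$ be equal to $f$ on the arcs leaving $S$ and to $c$ elsewhere. For finite $p$, let

$$F_p(S)=\|c-c^S\|_p^p=\sum_{e\text{ leaves }S}r(e)^p. \tag{2}$$

The reduction of [17] takes the following form.

**Theorem 2.1** (reduction to cuts). *The vector $c^S$ is feasible for (1) whenever $S$ is admissible. Every feasible $\bar c$ satisfies $|c-\bar c|\ge c-c^S$, componentwise, for some admissible $S$. For finite $p$, the optimal solutions are exactly the vectors $c^S$ for which $S$ minimizes $F_p$ among the admissible cuts.*

*Proof.* By the max-flow min-cut theorem [1], a flow $f\le\bar c$ is maximum if and only if some cut $S$ has all its leaving arcs saturated and all its entering arcs empty. This proves the first statement. If $\bar c$ is feasible, such a cut is admissible, and $\bar c=c^S$ on the arcs leaving it. Hence $|c-\bar c|\ge c-c^S$, with equality only for $\bar c=c^S$. For finite $p$ the norm increases strictly with the absolute value of each component, which gives the last statement. □

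So, for finite $p$, IMFp is a minimum cut problem in an *auxiliary network* with at most $2m$ arcs. An arc $e$ receives the capacity $r(e)^p$ if $r(e)\le\delta(e)$, and infinite capacity otherwise. If $f(e)>0$, a reverse arc of infinite capacity is added.

For a feasible instance, consider the least number of intervals covering $[1,\infty]$ such that on each interval a single vector is optimal throughout. We denote by $K(m)$ the maximum of this number over the instances with at most $m$ arcs.

## 3. A network with exponentially many solutions

In this section $f=0$ and $\delta=c$, so every cut is admissible and $r=c$.

Let $k\ge3$ and define the integers

$$P=2k(k+3),\qquad a=5P+1,\qquad g_j=5(P-j),\qquad w_i=2k-i,$$

for $0\le j\le k+3$ and $0\le i\le k$. The network $G_k$ has the nodes $s,t,x_0,\dots,x_k,y_0,\dots,y_k$. Its arcs and capacities are

$$
\begin{aligned}
c(s,x_i)=c(y_i,t)&=w_i\,a, &&0\le i\le k,\\
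c(x_i,t)=c(s,y_i)&=w_i\,g_i, &&0\le i\le k,\\
c(x_i,y_j)=c(x_j,y_i)&=w_i\,g_j, &&0\le j<i\le k.
\end{aligned}\tag{3}
$$

It is acyclic and has $(k+1)(k+4)$ arcs, no two of them parallel.

A *word* is a vector $d=(d_0,\dots,d_k)\in\{0,1\}^{k+1}$ with $d_0=d_1=1$. Its cut is

$$S_d=\{s\}\cup\{x_i\mid d_i=1\}\cup\{y_i\mid d_i=0\}.$$

The network imitates a greedy selection. The numbers $g_0,g_1,\dots,g_k$ are examined in turn, and each is accepted if the accepted numbers still have $l_p$ norm below $a$. As $p$ grows the norm decreases, and the selection passes through all the words.

Two estimates will be needed, both for $p\ge P$. Since $g_j/g_{j+1}\ge1+1/P$, we have

$$g_j^p\ge2g_{j+1}^p,\qquad 0\le j\le k+2. \tag{4}$$

Next, $w_{i+1}/w_i\le1-1/(2k)=g_{k+3}/g_0$. In particular $w_{i+1}^p\le w_i^p/2$. For $i<k$ it follows that $\sum_{j>i}(w_jg_0)^p<2(w_{i+1}g_0)^p\le2(w_ig_{k+3})^p$. By (4),

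$$\sum_{j=i+1}^k(w_jg_0)^p<\tfrac12(w_ig_{k+1})^p,\qquad 0\le i\le k. \tag{5}$$

**Lemma 3.1** (every word occurs). *For every word $d$ there is $p=p_d\in(P,5P)$ for which $S_d$ is the only cut of $G_k$ minimizing $F_p$.*

*Moreover, suppose that nodes and arcs are added to $G_k$, with the same source and sink. Suppose that, at each $x_i$ and at each $y_i$, the $p$-th powers of the capacities of the added arcs sum to at most $\frac12(w_kg_{k+1})^p$. Then every cut minimizing $F_p$ meets the nodes of $G_k$ in $S_d$.*

*Proof.* We look for a solution of

$$a^p=\sum_{j=0}^k d_jg_j^p+g_{k+1}^p. \tag{6}$$

At $p=P$ the left side is smaller, because $d_0=d_1=1$ and

$$(a/g_0)^P<e^{1/5}<5/4\le1+(1-1/P)^P=1+(g_1/g_0)^P.$$

At $p=5P$ the left side is at least $2g_0^p$, while the right side is smaller than $2g_0^p$ by (4). So (6) has a solution $p\in(P,5P)$, which we now fix.

Put $\Delta_i=a^p-\sum_{j<i}d_jg_j^p-g_i^p$. By (6),

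$$\Delta_i=(d_i-1)g_i^p+\sum_{j=i+1}^kd_jg_j^p+g_{k+1}^p .$$

Repeated use of (4) gives $g_i^p\ge\sum_{j=i+1}^kg_j^p+2g_{k+1}^p$. Therefore

$$\Delta_i\ge g_{k+1}^p\ \text{ if } d_i=1,\qquad \Delta_i\le-g_{k+1}^p\ \text{ if } d_i=0. \tag{7}$$

Let $S$ minimize $F_p$. Assume inductively that $S$ agrees with $S_d$ on $x_j$ and $y_j$ for all $j<i$. From (3) we obtain

$$
\begin{aligned}
F_p(S\cup\{x_i\})-F_p(S-\{x_i\})&=-w_i^p\Delta_i+\varepsilon,\\
F_p(S\cup\{y_i\})-F_p(S-\{y_i\})&=w_i^p\Delta_i+\varepsilon'.
\end{aligned}\tag{8}
$$

The terms $\varepsilon$ and $\varepsilon'$ come from the added arcs and from the arcs joining the node to nodes of index $j>i$. There is one arc of the latter kind for each $j>i$, and its capacity is $w_jg_i\le w_jg_0$. By (5) and the hypothesis, $|\varepsilon|$ and $|\varepsilon'|$ are smaller than $(w_ig_{k+1})^p$.

By (7), the signs in (8) are thus decided by $\Delta_i$. Hence $x_i\in S$ exactly when $d_i=1$, and $y_i\in S$ exactly when $d_i=0$. This completes the induction. □

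We can also arrange that the two classical norms reveal none of these solutions.

**Theorem 3.2** (lower bound). *For every $k\ge3$ there is an acyclic instance with $n=2k+8$ nodes, $m=k^2+5k+10$ arcs and integer capacities at most $3n^3$ such that:*

*(i) one vector $c^*$ is optimal for both $p=1$ and $p=\infty$;*

*(ii) each of $2^{k-1}>2^{\sqrt m-4}$ other vectors is the only optimal solution for some finite $p$.*

*Proof.* Let $U=w_0g_0=10kP$. Add to $G_k$ the nodes $v_1,v_2,v_3$ and a node $t^*$, which replaces $t$ as the sink. Add the arcs $(t,v_i)$ of capacity $U-1$ and $(v_i,t^*)$ of capacity $U$. The largest capacity is $w_0a\le3n^3$, and $m<(k+3)^2$. Let $c^*$ be obtained by reducing the three capacities $c(t,v_i)$ to zero.

A cut containing $t$ costs at least $3(U-1)^p$, which is the cost of $c^*$. Among the cuts not containing $t$, the cheapest are exactly the minimum cuts of $G_k$.

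Every cut of $G_k$ cuts each of the four arc-disjoint paths $(s,x_i,t)$ and $(s,y_i,t)$ with $i=0,1$. So it changes some capacity by at least $U$, and its total change is at least $2U+2w_1g_1\ge3U$. A cut containing $t$ changes three capacities by at least $U-1$ each. With Theorem 2.1, this proves (i).

Now let $P\le p\le5P$. By Bernoulli's inequality,

$$3(U-1)^p\ge3\Big(1-\frac1{2k}\Big)U^p\ge\frac52U^p.$$

On the other hand $(a/g_0)^p<3$. By (5) and (4), the cut $\{s,x_0,y_1,\dots,y_k\}$ costs

$$2U^p+2\sum_{i=1}^k(w_ia)^p<2U^p+3(w_0g_{k+1})^p\le\Big(2+\frac3{2^{k+1}}\Big)U^p<\frac52U^p .$$

So in this range the optimal cuts are those of $G_k$, and Lemma 3.1 applies. The $2^{k-1}$ words give different vectors, since the arc $(x_i,t)$ is changed exactly when $d_i=1$. □

Call an arc *needed* if there is $p\in[1,\infty]$ for which every optimal solution changes its capacity. The arcs set aside in linear time in [5, Section 2] are not needed. The next theorem shows that this preprocessing cannot be made complete in polynomial time unless P = NP.

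**Theorem 3.3** (recognition of the needed arcs). *Deciding whether a given arc is needed is NP-hard, even for acyclic networks with integer capacities $O(n^3)$. Under the Exponential Time Hypothesis it cannot be done in $2^{o(\sqrt m)}$ time.*

*Proof.* Let $\Phi$ be a 3-CNF formula with distinct clauses, in the variables $\xi_2,\dots,\xi_k$. In $G_k$, let $x_i$ represent the literal $\xi_i$ and let $y_i$ represent its negation. Add a node $o$, a node $z$ for each clause, and arcs with the capacities

$$c(o,t)=1,\quad c(s,o)=2,\quad c(o,z)=3,\quad c(z,t)=4,\quad c(v,z)=5,$$

where $v$ runs over the literal nodes of the clause $z$. We show that $(o,t)$ is needed if and only if $\Phi$ is satisfiable.

Let $p$ be finite and let $S$ be a minimum cut. Consider moving a single node to the other side. Since $3^p<4^p<5^p$, a clause node belongs to $S$ exactly when at least one of its literal nodes does. Since $1<2^p<3^p$, the node $o$ belongs to $S$ exactly when all the clause nodes do. So $c^S$ changes $(o,t)$ exactly when $S$ contains a literal node of every clause.

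Suppose that $(d_2,\dots,d_k)$ satisfies $\Phi$, and take $p=p_d$. A literal occurs in at most $4k^2$ clauses, and $4k^2\cdot5^p\le\frac12\big(5k(P-k-1)\big)^p$. By Lemma 3.1, every minimum cut contains $S_d$. Hence $(o,t)$ is needed.

Suppose now that $\Phi$ is unsatisfiable. For a cut $T$ of $G_k$ put

$$T^*=\{s\}\cup\{x_i\mid y_i\notin T\}\cup\{y_i\mid x_i\notin T\}.$$

The network $G_k$ is preserved if all arcs are reversed, $s$ is exchanged with $t$, and each $x_i$ is exchanged with $y_i$. So $F_p(T^*)=F_p(T)$ in $G_k$. Also $(T\cap T^*)^*=T\cup T^*$. The cut function is submodular, and therefore

$$2F_p(T\cap T^*)=F_p(T\cap T^*)+F_p(T\cup T^*)\le2F_p(T).$$

Take a minimum cut of the whole network and replace its part $T$ in $G_k$ by $T\cap T^*$. Only literal nodes are removed, and no added arc enters a literal node. So the result is again a minimum cut. It never contains both $x_i$ and $y_i$, hence it misses all the literals of some clause.

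Thus, for each finite $p$, some optimal $c^S$ leaves $(o,t)$ unchanged. One of these finitely many vectors is optimal for arbitrarily large $p$, and hence also for $p=\infty$. So $(o,t)$ is not needed.

If $\Phi$ has $\mu$ clauses, then $m=O(k^2+\mu)$. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in $2^{o(k+\mu)}$ time [10]. This gives the last statement. □

## 4. Numerical example

The mechanism can be seen with smaller numbers than those used in the proofs. In (3) take $k=2$, $a=7$, $(g_0,g_1,g_2)=(6,5,3)$ and $(w_0,w_1,w_2)=(32,4,1)$. The network has 8 nodes and 18 arcs. Here we also allow $d_1=0$.

Each of the four cuts below changes $(x_0,t)$ and $(s,y_0)$ by 192. Its other changes occur in equal pairs. The table lists one member of each pair, followed by the sum of the $p$-th powers of the listed numbers.

| $d$ | other changes | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|---|
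| 100 | 28, 7 | **35** | 833 | 22295 | 617057 |
| 101 | 28, 6, 3 | 37 | **829** | 22195 | 616033 |
| 110 | 24, 20, 7 | 51 | 1025 | **22167** | 494177 |
| 111 | 24, 20, 6, 5, 3 | 58 | 1046 | 22192 | **493778** |

For the four bold entries, $(\Delta_0,\Delta_1,\Delta_2)$ equals $(1,-4,-2)$, $(13,-12,4)$, $(127,2,-25)$ and $(1105,480,399)$, respectively. In every case $w_i^p|\Delta_i|>\sum_{j>i}(w_jg_i)^p$. By (8), each bold entry gives the only optimum among all 64 cuts.

## 5. The upper bound

We shall work with closed sets of a directed graph, whose relation to minimum cuts is classical [14, 15]. Their advantage is that all the data are placed on nodes. When nodes are merged, the new weight depends only on the nodes which were merged.

The plan is as follows. Rough knowledge of the weights is enough to merge two adjacent groups of nodes or to decide the side of one group. While the groups are small, this knowledge is supplied by a limited collection of linear tests, fixed in advance. When a group becomes large, we try both sides for it. There can be only few large groups.

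Let $D=(V,E)$ be a directed graph with $\nu$ nodes. A set $X\subseteq V$ is *closed* if no arc leaves it. Disjoint sets $V_1,V_0\subseteq V$ are given, and a closed set is *allowed* if it contains $V_1$ and is disjoint from $V_0$. We assume that an allowed set exists. For $b\in\mathbb R^V$, the problem is to minimize $b(X)=\sum_{v\in X}b(v)$ over the allowed sets.

The first lemma is a form of the rounding and contraction principle of Tardos [16] and Orlin [13].

**Lemma 5.1** (rounding). *Let $Q$ be a directed graph with at most $\nu$ nodes, without loops or parallel arcs. Let $q$ be integer node weights with $\max_v|q(v)|=\nu^2$. From $Q$ and $q$ alone one can choose a condition of one of the forms*

*(a) $v\in Y$, for a node $v$;*

*(b) $v\notin Y$, for a node $v$;*

*(c) $Y$ contains both ends of $e$ or neither, for an arc $e$,*

*which has the following property. For all real weights $q'$ with $q\le q'<q+1$, every closed set $Y$ of minimum $q'$-weight satisfies the condition.*

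*Proof.* Let $Y_0$ be a closed set of minimum $q$-weight. The closed sets are the integer solutions of the totally unimodular system consisting of $0\le\chi\le1$ and of $\chi(v)\le\chi(v')$ for all arcs $(v,v')$. By linear programming duality there are multipliers $\varphi\ge0$ on the arcs such that

$$q(Y_0)=\sum_v\min\{\tilde q(v),0\},\qquad\text{where}\quad \tilde q(v)=q(v)+\sum_{e\text{ leaves }v}\varphi(e)-\sum_{e\text{ enters }v}\varphi(e).$$

For every closed set $Y$ this gives

$$q(Y)-q(Y_0)=\sum_{v\in Y}\max\{\tilde q(v),0\}+\sum_{v\notin Y}\max\{-\tilde q(v),0\}+\sum_{e\text{ enters }Y}\varphi(e). \tag{9}$$

If $Y$ minimizes $q'$, then $q(Y)\le q'(Y)\le q'(Y_0)<q(Y_0)+\nu$. So every term in (9) is smaller than $\nu$. Consequently $\tilde q(v)\le-\nu$ forces (a), $\tilde q(v)\ge\nu$ forces (b), and $\varphi(e)\ge\nu$ forces (c).

One of these inequalities holds for some node or arc. Otherwise every node would have $|q(v)|<\nu+(\nu-1)\nu=\nu^2$. □

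Fix an integer $h\ge1$. A nonempty set of nodes is *small* if it has at most $h$ elements and induces a connected subgraph of $D$, directions being ignored. Let $\Gamma$ be the number of small sets. The *tests* are the linear forms

$$\nu^2\,b(C)-j\,b(C'),\qquad C,C'\text{ small},\quad j\in\{-\nu^2,\dots,\nu^2\}. \tag{10}$$

There are at most $3\nu^2\Gamma^2$ tests. The *signature* of $b$ is the list of their signs, each being $-$, $0$ or $+$.

A *state* consists of disjoint sets $X_1\supseteq V_1$ and $X_0\supseteq V_0$, together with a partition of the other nodes into connected sets, called *clusters*. A set $X$ *fits* the state if it is closed, contains $X_1$, is disjoint from $X_0$ and splits no cluster. In the initial state $X_1=V_1$, $X_0=V_0$ and the clusters are single nodes.

The following procedure is started from the initial state. It serves only for counting, and all its choices are made by fixed rules.

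```
LIST(state):
1. If no set fits the state then return;
2. else if a cluster C has more than h nodes then
      LIST(state with C moved into X1);
      LIST(state with C moved into X0);
3. else if an arc goes from X1 to a cluster C then
      LIST(state with C moved into X1);
4. else if an arc goes from a cluster C to X0 then
      LIST(state with C moved into X0);
5. else if b(C) = 0 for every cluster C then
      output X1;
6. else
      B := maximum of |b(C)| over the clusters;
      q(C) := floor(ν² b(C) / B) for every cluster C;
      Q := the graph of the clusters, with an arc (C, C'), C ≠ C',
           whenever D has an arc from C to C';
      Take the condition given by Lemma 5.1 for Q and q;
      In case (a) move the cluster into X1;
      In case (b) move the cluster into X0;
      In case (c) merge the two clusters;
      LIST(new state);
   endif.
```

**Theorem 5.2** (correctness and length of the list). *The output of LIST depends on $b$ only through its signature. It consists of at most $2^{\nu/h}$ allowed sets, and one of them has minimum weight.*

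*Proof.* Each recursive call has one cluster fewer, so the procedure terminates. Clusters are merged only along arcs, so they remain connected.

The weights are used only in Steps 5 and 6, where all the clusters are small. The tests with $j=0$ give the signs of the numbers $b(C)$. Those with $j=\pm\nu^2$ then identify a cluster $C'$ with $|b(C')|=B$. Finally, the tests for the pair $C,C'$ determine $q(C)$. So the signature determines the whole execution.

Only Step 2 branches, and it removes more than $h$ nodes from the clusters. A chain of recursive calls therefore contains at most $\nu/h$ branchings. Hence there are at most $2^{\nu/h}$ outputs.

In Steps 5 and 6 no arc leaves $X_1$, and no arc goes from a cluster to $X_0$. So the sets which fit the state are exactly the unions of $X_1$ with the clusters of a closed set of $Q$. All these sets, including $X_1$, are allowed.

Let $X$ be an allowed set of minimum weight. It fits the initial state. If it fits the state in Step 2, 3 or 4, then it fits one of the states called there. In Step 6, the clusters contained in $X$ form a closed set of $Q$ which is minimum for the weights $q'(C)=\nu^2b(C)/B$. By Lemma 5.1, $X$ fits the new state. So $X$ fits some state in which Step 5 is executed, and there $b(X_1)=b(X)$. □

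We now return to cuts. A cut is called *finite* if no arc of infinite capacity leaves it.

**Theorem 5.3** (lists of minimum cuts). *Consider a network with $M\ge1$ arcs, in which a fixed set of arcs has infinite capacity and a finite cut exists. Let $u\ge0$ be the vector of the other capacities. For every integer $h\ge1$ there are at most $243M^4\,81^h$ linear forms in $u$ with the following property. To each pattern of signs of these forms there corresponds a list of at most $2^{3M/h}$ finite cuts, which contains a minimum cut for every $u\ge0$ having that pattern.*

*Proof.* We construct $D$ as follows. For every arc $e=(x,y)$ create a copy $e^-$ of $x$ and a copy $e^+$ of $y$. Join the copies of each node by a directed cycle. If $e$ has infinite capacity, add the arc $(e^-,e^+)$. Otherwise add a node $e^0$ and the arcs $(e^0,e^-)$ and $(e^0,e^+)$, and put $b(e^-)=u(e)$ and $b(e^0)=-u(e)$. All other weights are zero. Let $V_1$ consist of the copies of $s$, and $V_0$ of the copies of $t$.

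An allowed set $X$ contains all the copies of a node or none of them. So it defines a cut $S$, and this cut is finite. An arc $e$ of finite capacity contributes $u(e)$ to $b(X)$ if it leaves $S$, and a nonnegative amount otherwise. So $b(X)$ is at least the capacity of $S$.

Conversely, given a finite cut, take the copies of its nodes and every $e^0$ for which both ends of $e$ are in the cut. This is an allowed set whose weight equals the capacity of the cut. Thus allowed sets of minimum weight define minimum cuts.

We have $\nu\le3M$, and each node of $D$ has at most three neighbours. A connected set of $i$ nodes is the node set of a walk of $2(i-1)$ steps around a spanning tree. Hence $\Gamma\le\nu\sum_{i=1}^h9^{i-1}\le\nu9^h$. There are therefore at most $3\nu^4\,81^h$ tests, each linear in $u$, and Theorem 5.2 applies. □

**Theorem 5.4** (number of solutions). $K(m)=2^{\Theta(\sqrt m)}$.

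*Proof.* For $m\ge36$, Theorem 3.2 with $k=\lfloor\sqrt m\rfloor-3$ gives $K(m)\ge2^{\sqrt m-5}$.

For the upper bound, apply Theorem 5.3 to the auxiliary network, with $M\le2m$ and $h=\lceil\sqrt M\rceil$. There are $H=2^{O(\sqrt m)}$ forms. After the substitution $u(e)=r(e)^p$, each becomes a linear combination of at most $M$ exponential functions of $p$.

Such a combination either vanishes identically or has fewer than $M$ real zeros. This follows by induction, dividing by one exponential and applying Rolle's theorem. So at most $2MH+1$ sign patterns occur for $p\in[1,\infty)$. The union of their lists consists of

$$L\le(2MH+1)\,2^{3M/h}=2^{O(\sqrt m)}$$

admissible cuts, and it contains an optimal cut for every finite $p$.

For two cuts $S,S'$ in this union, $F_p(S)-F_p(S')$ also vanishes identically or has fewer than $M$ zeros. The isolated zeros of these differences divide $[1,\infty)$ into at most $ML^2+1$ intervals. On each of them one cut is optimal throughout, including the finite endpoints by continuity. The vector which is optimal on the unbounded interval is optimal for $p=\infty$ as well, since $\|z\|_p\to\|z\|_\infty$ for every $z$. □

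## 6. The cases of modifiable lower bounds and of affine capacities

Suppose, as in [5, Section 5], that $l\le f\le c$ and that the lower bound $l(e)$ may be raised by at most $\beta(e)$. The objective is the $l_p$ norm of the vector $(\bar l-l,\ c-\bar c)$.

A feasible flow $f$ is now maximum exactly when some cut has $\bar c=f$ on its leaving arcs and $\bar l=f$ on its entering arcs. So the proof of Theorem 2.1 applies, with one change in the auxiliary network. The reverse of an arc $e$ receives the capacity $(f(e)-l(e))^p$ if $f(e)-l(e)\le\beta(e)$, and infinite capacity otherwise. The proof of the upper bound is unchanged, and the example is the case $l=\beta=0$. Thus Theorem 5.4 holds for this problem too.

It also holds for the inverse minimum flow problem of [5], which is obtained by exchanging the roles of $s$ and $t$.

The form of the functions $r(e)^p$ was used only to count zeros. Affine capacities can therefore be treated in the same way.

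**Theorem 6.1** (parametric maximum flow). *Let the capacities of a network with $m\ge2$ arcs be affine functions of $\lambda\in\mathbb R^\tau$, and let $\Lambda$ be the region where they are all nonnegative. Some family of $m^{O(\tau)}2^{O(\sqrt{\tau m})}$ cuts contains a minimum cut for every $\lambda\in\Lambda$. In particular, for one parameter the maximum flow value has $2^{O(\sqrt m)}$ breakpoints. For $\tau\le m/\log^2m$, the number of cuts required in the worst case is $2^{\Theta(\sqrt{\tau m})}$.*

*Proof.* Apply Theorem 5.3 with $h=\lceil\sqrt{m/\tau}\,\rceil$. Its $H$ forms become affine functions of $\lambda$. Their sign patterns correspond to the faces of a hyperplane arrangement, so there are at most $\sum_{i\le\tau}2^i\binom Hi\le(2H+1)^\tau$ of them. The union of the lists has at most

$$(2H+1)^\tau\,2^{3m/h}=m^{O(\tau)}2^{O(\sqrt{\tau m})}$$

members. For $\tau=1$ the maximum flow value is the minimum of that many affine functions, which bounds its breakpoints. For $\tau\le m/\log^2m$ the factor $m^{O(\tau)}$ is absorbed, since $\tau\log m\le\sqrt{\tau m}$.

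The lower bound for $\tau=1$ is Carstensen's [3]. It can also be read from Section 3. Raise the capacities of $G_k$ to the power $P$ and replace $a^P$ by $\lambda$. For every word $d$, equation (6) with $p=P$ then defines a value of $\lambda$. The rest of the proof of Lemma 3.1 shows that $S_d$ is the only minimum cut for this value.

For general $\tau$, take $\tau$ such networks with $k=\lfloor\sqrt{m/\tau}\rfloor-3$, sharing only $s$ and $t$, each with its own parameter. Then each of $2^{(k-1)\tau}$ cuts is the only minimum cut for some $\lambda$. □

Theorem 5.2 also applies directly to the parametric closure problem of Eppstein [6], where the node weights are affine in one parameter. In any graph $\Gamma\le\nu^h$. Taking $h=\lceil\sqrt{\nu/\log\nu}\,\rceil$ gives $2^{O(\sqrt{\nu\log\nu})}$ breakpoints for every partial order with $\nu$ elements.

## 7. Conclusion

Feasibility of the inverse maximum flow problem does not depend on the norm, but an exact solution for all $l_p$ norms requires $2^{\Theta(\sqrt m)}$ capacity vectors in the worst case. The lower bound holds with polynomially bounded capacities, and even when the $l_1$ and $l_\infty$ problems have a common optimum. Recognizing the arcs which must be changed for some $p$ is NP-hard. The upper bound also determines the worst-case number of breakpoints of the parametric maximum flow problem in terms of $m$, up to the constant in the exponent. The best value of this constant remains open for both problems.
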